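# Greedy Teaching of a Forgetful Learner: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much argument does the guarantee for greedy teaching need? Hunziker et al. bound the utility of a greedy teacher in terms of stepwise submodular coefficients and backward curvatures. Their main theorem is false as printed, already for two concepts, two time steps and their own half-life memory model. We prove a corrected and strengthened version, under a condition that their argument uses tacitly and that cannot be dropped. The proof appends the transcript of a competing policy to the greedy history and takes plain expectations. We verify the condition for all response-independent objectives and for every memory model in their experiments. We also derive a stronger form of their exponential bound from a single time step, with no recursion.

## 1 Introduction

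A teacher with a deadline must divide its time between new concepts and concepts that the learner is forgetting. Hunziker et al. [1] model this as adaptive sequence optimization and analyze the greedy policy $\pi^{\mathrm g}$. Their main result [1, Theorem 2] asserts that, for every policy $\pi^*$,

$$
F(\pi^{\mathrm g})\ \ge\ F(\pi^*)\sum_{t=1}^{T}\frac{\gamma_{T-t}}{T}\prod_{\tau=0}^{t-1}\Big(1-\frac{\omega_\tau\gamma_\tau}{T}\Big). \tag{1}
$$

Here $F$ is expected utility, $T$ is the horizon, and $\gamma_t,\omega_t$ measure diminishing returns along the greedy run. They deduce the approximation ratio $(1-e^{-\gamma\omega})/\omega$, where $\gamma=\min_t\gamma_t$ and $\omega=\max_t\omega_t$ [1, Corollary 3].

**Inequality (1) is false in general, so we do not prove it verbatim.** It needs three amendments, each forced by a counterexample in §4.

1. The product must run over the last steps, $\tau=T-t+1,\dots,T-1$. This is what the recursion in [1] gives when unrolled.
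2. The factors in the product must be nonnegative, as unrolling requires.
3. Responses recorded from a fresh learner must remain valid, on average, after a greedy prefix. The proof in [1] takes this for granted.

With these amendments we recover the full time-varying bound, with no loss in constants.

### 1.1 Overview of our approach

The proof in [1] introduces random realizations, conditions on consistency with a history, and defines marginal gains of sequences and policies. It proves a lemma by nested conditional expectations, then conditions again to unroll a recursion.

We keep the classical greedy recursion but drop this apparatus. The competitor enters only as a random string, and the only quantities tracked are the expected greedy utilities. For the exponential bound we drop the recursion too. The objective ignores everything after time $T$, so the curvature at the last step already compares the two policies.

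We fix the model in §2, state the guarantees in §3 and give the counterexamples in §4. The proofs are in the appendix and rely on no outside result.

## 2 The Teaching Model

The model is that of [1], with concepts and responses written as one string.

### 2.1 Problem setup

There are $n$ concepts and $T$ steps. In each step the teacher shows a concept $i$ and receives a response $y\in\{0,1\}$, where $1$ means successful recall. A *history* $h$ is a finite string of pairs $(i,y)$. We write $\oplus$ for concatenation and $h_{1:s}$ for the first $\min(s,|h|)$ pairs of $h$. A *policy* assigns a next concept to each history.

### 2.2 Learner's memory model

The learner recalls concept $i$ at time $\tau>|h|$ with probability $g_i(\tau,h)$. If $i$ is shown right after $h$, the response is therefore $1$ with probability $p_i(h)=g_i(|h|+1,h)$.

### 2.3 The teaching objective

The utility of a history is

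$$
f(h)=\frac1{nT}\sum_{i=1}^n\sum_{\tau=1}^T g_i(\tau+1,h_{1:\tau}). \tag{2}
$$

Thus $f\ge0$ and $f(h)=f(h_{1:T})$. Histories longer than $T$ are evaluated in the same way in the proof of [1, Theorem 4].

A *run* of a policy $\pi$ is the random length-$T$ history $Z$ that it produces from the empty history. We put $F(\pi)=\mathbb E f(Z)$ and $Z_s=Z_{1:s}$.

## 3 Teaching Algorithm and Analysis

The gain of concept $i$ after $h$ is

$$
\Delta(i\mid h)=p_i(h)\,f(h\oplus(i,1))+(1-p_i(h))\,f(h\oplus(i,0))-f(h). \tag{3}
$$

The greedy policy always shows a concept of largest gain. Let $G_t$ be its random history after $t$ steps, and let $v_t=\mathbb E f(G_t)$. Then $v_T=F(\pi^{\mathrm g})$ and

$$
v_{t+1}-v_t=\mathbb E\max_i\Delta(i\mid G_t). \tag{4}
$$

### 3.1 Theoretical guarantees

The first two definitions are from [1]. In both, $h$ ranges over the possible values of $G_t$, and $z$ over all histories of the indicated length.

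**Definition 1 (Stepwise submodular coefficient).** For $0\le t<T$,

$$
\gamma_t=\min_{h,\ i,\ |z|<T-t}\ \frac{\Delta(i\mid h)}{\Delta(i\mid h\oplus z)}.
$$

**Definition 2 (Stepwise backward curvature).** For $1\le t\le T$,

$$
\omega_t=\max_{h,\ |z|=T}\left[1-\frac{f(h\oplus z)-f(z)}{f(h)-f(\emptyset)}\right].
$$

As [1] does implicitly when clearing these denominators, we assume that gains are nonnegative and that $f(G_t)>f(\emptyset)$ for $t\ge1$. Ratios with zero denominator are omitted from Definition 1, and $\gamma_t=1$ if none remain. Hence $0\le\gamma_t\le1$.

Always $\omega_t\ge1$: if $z$ maximizes $f$ among length-$T$ histories, then $f(h\oplus z)\le f(z)$. At $t=0$ the defining ratio is $0/0$, and we set $\omega_0=1$. Our bounds do not depend on this choice, and (1) fails for every fixed choice.

**Definition 3 (Replayable policy).** A policy $\pi^*$ is *replayable* if a run $Z$ of $\pi^*$ can be defined jointly with the greedy run so that, whenever $t+s<T$,

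$$
\mathbb E\big[f(G_t\oplus Z_{s+1})-f(G_t\oplus Z_s)\big]\ \le\ \mathbb E\,\Delta\big(\pi^*(Z_s)\mid G_t\oplus Z_s\big). \tag{5}
$$

The left side uses the recorded response, while the right side asks the learner anew. The proof of [1, Lemma 6] treats the two as equal, even conditionally on $G_t$. So (5) holds whenever that argument is valid. We verify it directly in §3.2.

**Theorem A.** *Let $\pi^*$ be replayable. For $0\le t<T$, choose any $\alpha_t$ with $0\le\alpha_t\le\min\{\gamma_t/(T-t),\,1/\omega_t\}$. Then*

$$
F(\pi^{\mathrm g})\ \ge\ F(\pi^*)\sum_{t=0}^{T-1}\alpha_t\prod_{\tau=t+1}^{T-1}(1-\alpha_\tau\omega_\tau). \tag{6}
$$

*In particular, if $\gamma_t\omega_t\le T$ for all $t<T$, the choice $\alpha_t=\gamma_t/T$ gives*

$$
F(\pi^{\mathrm g})\ \ge\ F(\pi^*)\sum_{t=1}^{T}\frac{\gamma_{T-t}}{T}\prod_{\tau=T-t+1}^{T-1}\Big(1-\frac{\omega_\tau\gamma_\tau}{T}\Big). \tag{7}
$$

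Inequality (7) is the corrected form of (1). If $\gamma_t\omega_t$ is also nonincreasing for $1\le t<T$, each product in (7) is at least its counterpart in (1), and (1) follows as printed. The general form (6) needs no condition on $\gamma_t\omega_t$, and it allows $T-t$ in place of $T$.

The exponential bound needs less work.

**Theorem B.** *Every policy $\pi^*$ satisfies $F(\pi^{\mathrm g})\ge F(\pi^*)/\omega_T$. Every replayable $\pi^*$ also satisfies $F(\pi^{\mathrm g})\ge F(\pi^*)/\omega_{T-1}$.*

Since $1/\omega>(1-e^{-\gamma\omega})/\omega$, this strengthens [1, Corollary 3] and removes $\gamma$ from it. That corollary leaves the range of $t$ in $\omega=\max_t\omega_t$ unspecified. If the range includes $T$, the corollary holds for all policies by the first assertion. If it stops at $T-1$, the corollary holds for replayable policies by the second, and can fail otherwise (§4.2).

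### 3.2 Analysis for the HLR memory model

In the half-life regression (HLR) model [2], as used in [1], concept $i$ has parameters $\theta_i=(a_i,b_i,c_i)$, and

$$
g_i(\tau,h)=2^{-(\tau-\ell_i)/H_i},\qquad H_i=2^{\,a_in_i^++b_in_i^-+c_i}.
$$

Here $\ell_i$ is the last position of $i$ in $h$, and $n_i^+,n_i^-$ count its successful and failed recalls. A concept not yet shown has recall probability $0$, as in the proof of [1, Theorem 5].

**Proposition C.** *Every policy is replayable in each of the following cases:*

1. *$f$ does not depend on the responses;*
2. *the learner follows the HLR model with $a_i\ge b_i\ge0$ for all $i$.*

The second case covers $(10,5,0)$, $(3,1.5,0)$ and $(6,2,0)$, the parameters used in the simulations and user studies of [1]. Our standing assumptions also hold in this case. Showing a concept resets its clock and does not shorten its half-life, so gains are nonnegative. Moreover, $f(h)>0=f(\emptyset)$ for nonempty $h$.

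## 4 Counterexamples

Each example below shows that one amendment is needed even when the other two are made. None is used in the proofs.

### 4.1 Setup

All examples have two concepts, $A$ and $B$. The first is an HLR learner. The other two prescribe a function $u$ on histories of length at most $T$, with $u(\emptyset)=0$ and $0\le u\le M$. To realize it, set

$$
g_i(1,\emptyset)=1,\qquad g_i(\tau,h)=0\quad(2\le\tau\le T),\qquad g_i(T+1,h)=u(h)/M.
$$

Then $f=u/(MT)$, the first response is $1$, and all later responses are $0$. Scaling does not affect the bounds, so we report utilities in units of $u$.

In these two examples we choose how greedy breaks ties. To remove the ties, add to $u$ a small multiple of the number of initial concepts that agree with the intended greedy sequence. All denominators are positive, so the strict violations persist by continuity.

### 4.2 Results

**The factors must be nonnegative.** Take the HLR learner with $T=2$, $\theta_A=(0,0,-2)$ and $\theta_B=(2L,2L,-3L)$. Responses do not affect $f$, so every policy is replayable. With $\eta=2^{-2^L}$, the utilities are as follows.

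| Concepts shown | $A$ | $B$ | $AA$ | $AB$ | $BA$ | $BB$ |
|---|---|---|---|---|---|---|
| $4f$ | $\frac{17}{256}$ | $\eta+\eta^2$ | $\frac18$ | $\frac{17}{256}+\eta$ | $\frac1{16}+\eta+\eta^2$ | $\eta+2^{-2^{-L}}$ |

Let $L\to\infty$. Greedy plays $AA$, and its utility relative to $BB$ tends to $1/8$. Meanwhile,

$$
\gamma_1=1,\qquad \gamma_0\le\frac{f(B)}{f(BB)-f(B)}\to0,\qquad \omega_1\to\frac{256}{17}.
$$

The sums in (1) and (7) therefore both tend to $1/2$, and both inequalities fail. Here $\gamma_1\omega_1>T$.

**The product must run over the last steps.** Let $u$ be a sum of rewards. Each step up to and including the first $B$ earns $1$, and each later step earns $\varepsilon\in(0,1)$. Always showing $A$ earns $T$. Greedy may begin with $AB$, earning $2+(T-2)\varepsilon$. Every policy is replayable, and gains never increase, so every $\gamma_t$ equals $1$.

Prepending $A$ never lowers $u$, so $\omega_1=1$. For $t\ge2$, all full-length extensions of $G_t$ have the same utility, so

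$$
\omega_t=1+\frac{(T-2)(1-\varepsilon)}{2+(t-2)\varepsilon}\ \le\ \frac T2 .
$$

All factors are thus positive. As $\varepsilon\to0$, these curvatures tend to $T/2$ and the left side of (1) tends to $2$. The right side tends to

$$
\Big(1-\frac{\omega_0}{T}\Big)\Big[1+\Big(1-\frac1T\Big)\big(2-2^{2-T}\big)\Big].
$$

For $T=6$ and $\omega_0=1$ this is $1255/576>2$. For any fixed $\omega_0$ it tends to $3$ as $T\to\infty$. By contrast, the right side of (7) tends to $2-2^{2-T}/T$ as $\varepsilon\to0$, so the corrected bound is asymptotically tight here.

**Replayability cannot be dropped.** Let $T=2$, and let $u=5$ on histories of length one. On $((i_1,y_1),(i_2,y_2))$, let $u=10$ if $y_1=1$ and at least one of $i_1=B$, $y_2=1$ holds. Otherwise let $u=6$.

The actual responses are $1,0$. Greedy may start with $A$ and earn $6$, while starting with $B$ earns $10$. First-step gains are $5$ and second-step gains are $1$ or $5$, so $\gamma_0=\gamma_1=1$.

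If a length-two history $z$ starts with response $1$, then $u(G_1\oplus z)=10\ge u(z)$. Otherwise both values are $6$. Hence $\omega_1=1$.

The true ratio $3/5$ is below both the value $3/4$ in (7) and $1-1/e$. The responses here are a fixed function of time, so the example also fits the realization model in the appendix of [1].

## 5 Related Work

**Greedy bounds with curvature.** The recursion behind Theorem A goes back to Nemhauser, Wolsey and Fisher [3], and curvature to Conforti and Cornuéjols [4]. Apart from [1], the closest proof is that of Zhang et al. [5, Theorem 1(i)], which treats deterministic string submodular functions with a single backward curvature. Our proof of Theorem A follows their outline of telescoping, applying curvature and unrolling. The simplification is that the adaptive, time-varying case now takes about as much work as that deterministic one.

**Finite horizons.** Counting only the $T-t$ remaining steps appears in Liu, Chong and Pezeshki [6]. Liu et al. [7] extend this approach to non-submodular objectives and stochastic control. Both use a recursion and a different curvature. Van Over et al. [8] obtain a recursion-free bound in terms of single-action utilities. We are not aware of an earlier statement of Theorem B or of the corrections to (1).

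**Adaptive optimization.** The realization framework in [1] comes from Golovin and Krause [9], where the state of an item does not depend on when it is selected. A learner's response does depend on when the question is asked, which is why (5) needs checking.

## 6 Conclusions

The main theorem of [1] fails as printed, but its corrected form has a short proof that covers the learners in that paper's experiments. The exponential bound follows, in stronger form, from one time step. This also limits what the bound says: the terminal curvature already encodes a comparison between greedy and the best history, so its usefulness depends on estimating that curvature independently.

## Appendix: Proofs

Let $Z$ be a run of $\pi^*$, chosen to satisfy (5) when $\pi^*$ is replayable. Clearing the denominator in Definition 2 gives

$$
f(G_t\oplus Z)-f(G_t)\ \ge\ f(Z)-\omega_tf(G_t)+(\omega_t-1)f(\emptyset).
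$$

At $t=0$ this is an identity. The last term is nonnegative, so for $0\le t\le T$,

$$
F(\pi^*)-\omega_tv_t\ \le\ \mathbb E\big[f(G_t\oplus Z)-f(G_t)\big]. \tag{8}
$$

### Proof of Theorem A

Fix $t<T$. For $0\le s<T-t$, applying (5), Definition 1 and (4) in turn gives

$$
\gamma_t\,\mathbb E\big[f(G_t\oplus Z_{s+1})-f(G_t\oplus Z_s)\big]\ \le\ \mathbb E\,\Delta\big(\pi^*(Z_s)\mid G_t\big)\ \le\ v_{t+1}-v_t .
$$

Sum over $s$. Since $f(G_t\oplus Z_{T-t})=f(G_t\oplus Z)$, inequality (8) yields

$$
\frac{\gamma_t}{T-t}\big(F(\pi^*)-\omega_tv_t\big)\ \le\ v_{t+1}-v_t .
$$

The right side is nonnegative, so the coefficient on the left may be lowered to $\alpha_t$. Thus

$$
v_{t+1}\ \ge\ \alpha_tF(\pi^*)+(1-\alpha_t\omega_t)\,v_t .
$$

Since $1-\alpha_t\omega_t\ge0$ and $v_0\ge0$, substituting successively for $t=0,\dots,T-1$ gives (6). Setting $\alpha_t=\gamma_t/T$ and reversing the summation index gives (7). ∎

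### Proof of Theorem B

At $t=T$ the right side of (8) is zero, which is the first assertion.

At $t=T-1$ only the first pair of $Z$ affects the right side. By (5), (4) and $\omega_{T-1}\ge1$,

$$
F(\pi^*)-\omega_{T-1}v_{T-1}\ \le\ v_T-v_{T-1}\ \le\ \omega_{T-1}(v_T-v_{T-1}).
$$

Hence $F(\pi^*)\le\omega_{T-1}v_T$. ∎

### Proof of Proposition C

Take $Z$ independent of the greedy run. Given $G_t=h$ and $Z_s=z$, put $i=\pi^*(z)$ and $w=h\oplus z$. The next recorded response is $1$ with probability $p_i(z)$, whereas (3) uses $p_i(w)$. So the right side of (5) minus the left side is the expectation of

$$
\big(p_i(w)-p_i(z)\big)\,\big(f(w\oplus(i,1))-f(w\oplus(i,0))\big).
$$

In case 1 the second factor is zero.

In case 2 the second factor is nonnegative because $a_i\ge b_i$. The first factor is nonnegative too. If $i$ does not occur in $z$, then $p_i(z)=0$. Otherwise the time since $i$ was last shown is the same after $w$ as after $z$, and the prefix $h$ can only lengthen its half-life because $a_i,b_i\ge0$. ∎
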